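# The price of a hint in linear bandits beyond the Euclidean ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits in which one action, the hint, is recommended in advance. On the $d$-dimensional Euclidean ball such advice is known to be free: a policy can have regret $\tilde O(\sqrt T)$ against the hint and still have worst-case regret $\tilde O(d\sqrt T)$. We show that this extends to every $\ell_p$ ball, but fails for general action sets. On a hypercube with one additional action, every policy with worst-case regret $\tilde O(d\sqrt T)$ can be forced to incur regret $\tilde\Omega(d\sqrt T)$ although the hint is optimal. More generally, we determine up to logarithmic factors the Pareto frontier when the hint is an outside option to an $\ell_p$ ball. The optimal product of the two regrets is $d^{\gamma(p)}T$, where $\gamma(p)$ increases from 1 to 2 with phase transitions at $p=4/3$, $2$ and $3$. The upper bounds rest on a multilevel procedure that estimates the optimal reward at a lower cost than learning an optimal action.

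## 1. Introduction

We consider sequential decision making when a default action is available. The default may be a deployed system, the output of a model trained on related tasks, or the option of doing nothing. A learner should lose little against the default if it is good, and should abandon it if it is poor. Our subject is how the conflict between these goals scales with the dimension.

Formally, let $\mathcal A$ be a compact set of actions in a Euclidean space, and let $h\in\mathcal A$ be the *hint*. In rounds $t=1,\dots,T$ a policy selects $A_t\in\mathcal A$ and observes

$$Y_t=\langle\vartheta,A_t\rangle+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\tag{1}$$

where $\vartheta$ is unknown. Write $R$ for the worst-case regret against the best action, and $R_h$ for the worst-case regret against $h$.

On the Euclidean ball of $\mathbb R^d$, Cutkosky, Dann, Das and Zhang (2022) proved that the optimal trade-off is $R\cdot R_h=\tilde\Theta(dT)$. Since the minimax regret is of order $d\sqrt T$, checking a hint is $d$ times cheaper than learning. Their method uses the geometry of the ball, which leaves three questions.

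(a) Is the trade-off $dT$ attainable on every action set?

(b) If not, what is the worst possible trade-off?

(c) How does the geometry determine the dependence on $d$ between these extremes?

The answer to (a) is positive for all $\ell_p$ balls (Theorem 2) and negative in general. The answer to (b) is $d^2T$: checking a hint can be as expensive as ignoring it (Corollary 2). We answer (c) for an arbitrary $\ell_p$ ball supplemented by an outside option, where we find four regimes (Theorems 1 and 3).

**Relation to previous work.** For $K$ unrelated arms, the frontier $R\cdot R_h\asymp KT$ is due to Lattimore (2015). To our knowledge, no linear bandit was known to require a product of larger order than $dT$. A fuller comparison is given in Section 5.

Section 2 fixes the setting. Section 3 presents the upper bounds and Section 4 the lower bounds. All proofs are in the Appendix.

## 2. Setting and notation

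### 2.1. Regret and frontier

The parameter ranges over all $\vartheta$ with $|\langle\vartheta,a\rangle|\le1$ on $\mathcal A$. Policies may be randomised and know $T\ge2$. For a policy $\pi$, put

$$R(\pi)=\sup_\vartheta\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A}\langle\vartheta,a-A_t\rangle,\qquad R_h(\pi)=\sup_\vartheta\mathbb E\sum_{t=1}^T\langle\vartheta,h-A_t\rangle .$$

The *frontier* is $H(r)=\inf\{R_h(\pi):R(\pi)\le r\}$.

We use two standard bounds for a horizon $n$. Regret $O(d\sqrt n\log(2n))$ is attainable on every compact subset of $\mathbb R^d$ (Abbasi-Yadkori et al., 2011, after a linear change of coordinates). Regret $O(\sqrt{Kn})$ is attainable with $K$ actions (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Ch. 9).

### 2.2. Action sets

Let $1\le p\le\infty$ and $1/p+1/q=1$, and let $B_p$ be the unit $\ell_p$ ball of $\mathbb R^d$. Adding an outside option to $B_p$ and taking the convex hull gives the cone

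$$\mathcal C_p=\{(1-s,x):\|x\|_p\le s\le1\}\subset\mathbb R^{1+d},\qquad h=(1,0).$$

Here $\vartheta=(\mu,\theta)$ with $|\mu|\le1$ and $\|\theta\|_q\le1$. The hint has mean reward $\mu$, and the best action in the base $\{0\}\times B_p$ has mean reward $\|\theta\|_q$. Define

$$\gamma=\gamma(p)=\begin{cases}1,&1\le p\le 4/3,\\ \tfrac12+\tfrac2q=\tfrac52-\tfrac2p,&4/3\le p\le2,\\ \tfrac32,&2\le p\le3,\\ 3-q=2-\tfrac1{p-1},&3\le p\le\infty .\end{cases}\tag{2}$$

### 2.3. Conventions

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$, and $C$ denotes such a constant, whose value may change. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ additionally hide powers of $\log(2dT)$.

## 3. A testing approach

To decide whether to keep the hint, it suffices to know the optimal *reward*. An optimal *action* is not needed.

### 3.1. From an evaluator to a policy

**Definition 1.** Let $\mathcal X\subseteq\mathcal A$ be compact and $v=\max_{a\in\mathcal X}\langle\vartheta,a\rangle$. An *evaluator of cost* $\kappa\ge1$ for $\mathcal X$ is a procedure that, given $\delta\in[1/T,1]$:

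- plays at most $\kappa/\delta^2$ rounds, all in $\mathcal X$;
- has expected regret at most $\kappa/\delta$ against $v$;
- returns $\hat v$ with $\mathbb P(|\hat v-v|\le\delta)\ge3/4$.

**Proposition 1.** *Suppose that $\mathcal A$ lies in the convex hull of $\mathcal X\cup\{h\}$, that $\mathcal X$ has an evaluator of cost $\kappa$, and that some policy on $\mathcal X$ has worst-case regret at most $R^*$ against $v$ over $T$ rounds. If $40R^*+C\sqrt{\kappa T\log T}\le r\le T$, then*
$$H(r)\le C\kappa T(\log T)/r .$$

One way to evaluate is to learn, and then average the rewards.

**Lemma 1.** *If for every $n$ some policy on $\mathcal X$ has regret at most $\sqrt{Kn}\log(2n)$, where $K\ge1$, then $\mathcal X$ has an evaluator of cost $O(K\log^2(2KT))$.*

Taking $\mathcal X=\mathcal A$ gives a universal bound.

**Corollary 1.** *There is $\Lambda=\tilde O(1)$ such that, for every compact $\mathcal A\subset\mathbb R^d$, every hint, and $\Lambda d\sqrt T\le r\le T$, we have $H(r)\le\Lambda d^2T/r$.*

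### 3.2. Evaluating without learning

**Proposition 2.** *For every $p\in[1,\infty]$, the ball $B_p$ has an evaluator of cost $\tilde O(d^{\gamma(p)})$.*

The procedure first learns a pilot action that is too coarse for the required accuracy, and measures its reward directly. By convex duality, the shortfall of the pilot is a sum of $d$ nonnegative terms, one per coordinate. We estimate this sum by refining a random half of the coordinates, then a random quarter, and so on. Each refinement is weighted by the inverse of its sampling probability. The errors of different coordinates then largely cancel, which saves a factor of up to $\sqrt d$.

Propositions 1 and 2 give the main upper bound.

**Theorem 1.** *Let $R^*$ bound the worst-case regret of some policy on $B_p$; one may take $R^*=\tilde O(d\sqrt T)$. There is $\Lambda=\tilde O(1)$ such that on $\mathcal C_p$, for $40R^*+\Lambda\sqrt{d^\gamma T}\le r\le T$,*
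$$H(r)\le\Lambda\,d^{\gamma}T/r .$$

### 3.3. Hints that belong to the ball

If the hint is an extreme point of $B_p$, the learner can explore by perturbing it, and the price no longer grows with $p$.

**Theorem 2.** *Let $p\in[1,\infty]$, let $\mathcal A=B_p$, and let $h$ be any extreme point of $B_p$. There is $\Lambda=\tilde O(1)$ such that $H(r)\le\Lambda dT/r$ for $\Lambda d\sqrt T\le r\le T$.*

The case $p=2$ is the upper bound of Cutkosky et al. (2022).

## 4. Minimax results

Theorem 1 is sharp for every $p$.

**Theorem 3.** *Let $d\ge C$ and $C\sqrt{d^\gamma T}\le r\le T/(C\sqrt d)$. For every policy on $\mathcal C_p$ with $R(\pi)\le r$, there is a parameter for which the hint is optimal and the expected regret is at least*
$$\frac{d^{\gamma}\,T}{C\,\lambda\, r},\qquad\text{where }\lambda=1\text{ for }p\le3\text{ and }\lambda=\log^qd\text{ for }p>3 .$$
*This holds even if $\mu$ is revealed to the policy.*

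The bound also applies when the learner is restricted to the extreme points of $\mathcal C_p$, since this leaves the optimal reward unchanged. Combining $p=\infty$ with Corollary 1 answers question (b).

**Corollary 2.** *For $d\ge C$ and $\Lambda d\sqrt T\le r\le T/(C\sqrt d)$, with a suitable $\Lambda=\tilde O(1)$, the supremum of $H(r)$ over all action sets in $\mathbb R^{d+1}$ and all hints is $\tilde\Theta(d^2T/r)$. This order is attained by the vertices of a hypercube together with one outside option.*

For large $T$ and a suitable worst-case budget $r=\tilde\Theta(d\sqrt T)$, the results read as follows.

| Action set | Regret against the hint |
|---|---|
| any $\ell_p$ ball, hint an extreme point | $\tilde O(\sqrt T)$ |
| $\ell_p$ ball and an outside option, $p\le4/3$ | $\tilde\Theta(\sqrt T)$ |
| Euclidean ball and an outside option | $\tilde\Theta(\sqrt{dT})$ |
| hypercube and an outside option | $\tilde\Theta(d\sqrt T)$ |

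The proof of Theorem 3 explains the phases in (2). For $p\le4/3$, the hardest improvement over the hint is hidden in a single coordinate. For $4/3\le p\le3$, it is a change of relative size $d^{-1/2}$ in the scale of $\theta$. The break at $p=2$ occurs because the most informative actions change from sparse to dense. For $p>3$, the improvement is hidden in many coordinates that are too small to be measured, while larger coordinates make exploration costly.

## 5. Relation and comparison to previous work

### 5.1. Unequal regret guarantees

The closest work is that of Cutkosky et al. (2022). They test the hint by estimating a Euclidean norm along random directions, and switch to a minimax policy if the test rejects. We use the same test-then-switch scheme. The argument that turns a worst-case guarantee into forced exploration, and the single-coordinate instance for $p\le4/3$, follow Lattimore (2015).

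Related frontiers appear in model selection (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Conservative bandits (Wu et al., 2016; Kazerouni et al., 2017) constrain the reward relative to a baseline at *every* round. Our lower bounds need a constraint only at the horizon.

### 5.2. Estimation of functionals

That norms can be tested below the estimation error is classical (see Baraud, 2002). Kong, Brunskill and Valiant (2020) exploit a similar effect to estimate the optimal policy value in contextual bandits, counting samples rather than regret.

Our lower bound for $p>3$ uses the moment matching of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), here under adaptive measurements. The evaluator combines soft thresholding (Donoho, 1995) with multilevel Monte Carlo (Giles, 2008). Nested subsampling of coordinates is also used for frequency moments (Indyk and Woodruff, 2005). The sampling schedule in Theorem 2 is Levin's work investment strategy (see Goldreich, 2014).

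## 6. Conclusion

Whether a hint is free depends on the action set. It is free on $\ell_p$ balls, but a single outside option can raise its price by any power of $d$ between $d^0$ and $d^1$. No action set is worse than this.

Our bounds match up to logarithmic factors, with constants depending on $p$, and they assume Gaussian noise and a known horizon. A geometric formula for the frontier of each individual action set remains open.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 1

Put $\mu=\langle\vartheta,h\rangle$ and $\Delta=r/(20T)\ge1/T$. The policy runs stages $\delta=1,\frac12,\frac14,\dots$ as long as $\delta\ge\Delta$.

In stage $\delta$, let $\hat v$ be the median of $O(\log T)$ runs of the evaluator, and let $\hat\mu$ be the mean of $O(\delta^{-2}\log T)$ plays of $h$. Both are $\delta$-accurate except with probability $T^{-2}$.

- If $\hat v-\hat\mu>3\delta$, switch to the given policy on $\mathcal X$ for all remaining rounds.
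- If $\hat\mu-\hat v>3\delta$, or if the last stage ends without a switch, commit to $h$.

The stages last at most $C\kappa\log T/\Delta^2\le T/2$ rounds. Some stage is inaccurate with probability at most $1/T$, which contributes at most 2 to either regret.

If stage $\delta$ is entered after accurate stages, then $|\mu-v|\le10\delta$. Its expected regret against $\max(\mu,v)$ is therefore at most $C\kappa\log T/\delta$. These bounds sum to at most $C\kappa\log T/\Delta$.

Suppose now that all stages are accurate. After a commitment we have $v-\mu\le10\Delta$. The remaining regret is then at most $10\Delta T$, and it is zero against $h$. After a switch we have $v-\mu\ge\Delta$. The remaining expected regret is then at most $R^*$, and it is at most $R^*-\Delta T/2\le0$ against $h$. Hence

$$R_h\le C\kappa\log T/\Delta,\qquad R\le C\kappa\log T/\Delta+10\Delta T+R^*\le r.\qquad\square$$

### A.2. Proof of Lemma 1

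Run the policy for $n=\lceil CK\log^2(2KT)/\delta^2\rceil$ rounds and return the mean reward. For large $C$, the expected regret is at most $n\delta/16$. By Markov's inequality, the average regret exceeds $\delta/2$ with probability at most $1/8$. The average noise exceeds $\delta/2$ in absolute value with probability at most $1/8$. $\square$

### A.3. Proof of Proposition 2

For $p=1$, where it suffices to play the $2d$ vertices, and for $p=\infty$, apply Lemma 1.

Let $1<p<\infty$. By adding dummy coordinates with parameter zero, which are dropped when an action is played, we may assume $d=2^J\ge2$.

**A normalised problem.** Let $\|w\|_q\le1$. A *query* is a vector $x$ with $\|x\|_p\le2$, and it returns $\langle w,x\rangle+\mathcal N(0,1)$. Put

$$\Phi(u)=|u|^q/q,\qquad\Psi(x)=|x|^p/p,\qquad F=\|w\|_q^q/q,$$
$$D_i(x_i)=\Phi(w_i)+\Psi(x_i)-w_ix_i\ge0,\qquad D(x)=\sum_iD_i(x_i).$$

The *charge* of a query is $\min\{1,D(x)\}$. We apply $\Phi'$ to vectors coordinatewise.

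Call $u$ *admissible* if each $u_i$ lies between $0$ and $w_i$. We have
$$D_i(\Phi'(u_i))=\Phi(w_i)-\Phi(u_i)-\Phi'(u_i)(w_i-u_i).\tag{3}$$
For admissible $u$, it follows that $D(\Phi'(u))\le F\le1$. Also $\|\Phi'(u)\|_p^p=\|u\|_q^q\le1$.

Define $b_i(\sigma)=\sigma\min\{|w_i|,\sigma\}|w_i|^{q-2}$, with $b_i=0$ if $w_i=0$. This function is nondecreasing. It is at most $\sigma^2|w_i|^{q-2}$, and at most $\sigma^q$ when $q\le2$.

Suppose that $|\hat w_i-w_i|\le L\sigma_i$, where $L\ge1$ and $\sigma_i\le\sigma$. The *thresholded estimate* $u_i=\operatorname{sgn}(\hat w_i)(|\hat w_i|-L\sigma_i)_+$ lies between $0$ and $w_i$, and $|u_i-w_i|\le\min\{|w_i|,2L\sigma\}$. Since $1-y^{q-1}\le q(1-y)$ on $[0,1]$, we get $|\Phi'(u_i)-\Phi'(w_i)|\le q|w_i|^{q-2}|u_i-w_i|$. By convexity, (3) is at most $|u_i-w_i|\,|\Phi'(u_i)-\Phi'(w_i)|$. Therefore

$$\sigma|\Phi'(u_i)-\Phi'(w_i)|\lesssim L\,b_i(\sigma),\qquad D_i(\Phi'(u_i))\lesssim L^2b_i(\sigma).\tag{4}$$

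**The subroutine** $\mathrm{Measure}(S,B,u)$. The set of coordinates $S$ has size $d2^{-j}$, and the budget $B\ge2d$ is a power of two.

- If $q\ge2$, put $n(B)=B$. Query each $e_i$, $i\in S$, exactly $B/|S|$ times and average the answers.
- If $q<2$, put $n=n(B)=\max\{B,B^2/d^2\}$ and $\ell=B/(n|S|)$, and let $a_i=\min\{\ell^{1/p},\ell^{1/2}|u_i|^{q/2-1}\}$. Take sign vectors $(\epsilon_{ti})_{t\le n}$, $i\in S$, that are orthogonal to each other and to the constant vector; columns of a Hadamard matrix will do. Query $\Phi'(u)+\sum_{i\in S}\epsilon_{ti}a_ie_i$ for $t\le n$. From the answers $Y_t$, form $\hat w_i=(na_i)^{-1}\sum_t\epsilon_{ti}Y_t$.

The outputs are independent $\mathcal N(w_i,\sigma_i^2)$ variables. Their variances are known, and equal $|S|/B$ and $1/(na_i^2)$ in the two cases.

**Lemma 2.** *If $u$ is admissible, all queries of $\mathrm{Measure}(S,B,u)$ have norm at most 2, and their total charge is $\lesssim B+n(B)D(\Phi'(u))$. Moreover $\sigma_i\le\bar\sigma_{ij}$, for numbers $\bar\sigma_{ij}$ that do not depend on $u$, are nonincreasing in $j$, and satisfy*
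$$b_{ij}:=b_i(\bar\sigma_{ij})\le\frac dB\cdot\begin{cases}2^{-j}|w_i|^{q-2},&q\ge2,\\2^{-j(q-1)},&q<2.\end{cases}\tag{5}$$
*Consequently $V_j:=(2^j\sum_ib_{ij}^2)^{1/2}\le d^\gamma/B$ for $0\le j\le J$.*

*Proof.* For $q\ge2$, take $\bar\sigma_{ij}^2=d2^{-j}/B$. Only the last claim needs an argument. It follows from $\sum_i|w_i|^{2q-4}\le\max\{1,d^{4/q-1}\}$, which is Hölder's inequality for $q\le4$ and is immediate for $q\ge4$.

Let $q<2$ and $x=\Phi'(u)$. The norm bound follows from $\sum_Sa_i^p\le B/n\le1$. Each sign vector is balanced, so the mean of $D$ over the queries exceeds $D(x)$ by

$$\sum_{i\in S}\Big[\tfrac12\Psi(x_i+a_i)+\tfrac12\Psi(x_i-a_i)-\Psi(x_i)\Big]\lesssim\sum_{i\in S}\big(a_i^2|x_i|^{p-2}+a_i^p\big)\le2|S|\ell=\frac{2B}n .$$

Here we used $|x_i|^{p-2}=|u_i|^{2-q}$.

Write $\ell=2^j\ell_0$ with $\ell_0=B/(nd)$, and take $\bar\sigma_{ij}^2=n^{-1}\max\{\ell^{-2/p},|w_i|^{2-q}/\ell\}$. If the second term is the larger, then $b_{ij}\le1/(n\ell)=2^{-j}d/B$. Otherwise, since $n\ell_0^2\le1$,

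$$b_{ij}\le n^{-q/2}\ell^{1-q}=2^{-j(q-1)}\frac{(n\ell_0^2)^{1-q/2}}{n\ell_0}\le2^{-j(q-1)}\frac dB .$$

This proves (5). Finally, $V_j\le d^{3/2}2^{j(3/2-q)}/B\le d^\gamma/B$. $\square$

**Lemma 3.** *For $\varepsilon\in(0,1]$, one can estimate $F$ within $\varepsilon$ with probability at least $0.9$, using $\tilde O(d^\gamma/\varepsilon^2)$ queries of expected total charge $\tilde O(d^\gamma/\varepsilon)$. Here $\tilde O$ hides powers of $\log(2d/\varepsilon)$.*

*Proof.* Let $B$ be the least power of two exceeding $C_1d^\gamma\log^2(2d/\varepsilon)/\varepsilon$, where $C_1$ is a large constant. Let $L^2=20\log B$. The procedure has three steps.

1. *Pilot.* Start from $u=0$. For $B'=2d,4d,\dots,B$, call $\mathrm{Measure}(\{1,\dots,d\},B',u)$ and replace $u$ by the thresholded estimates. Call the final vector $u^0$, and put $x^0=\Phi'(u^0)$.
2. *Reward of the pilot.* Query $x^0$ exactly $\lceil400/\varepsilon^2\rceil$ times, and let $\bar Y$ be the mean answer.
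3. *Corrections.* Order the coordinates uniformly at random, and let $S_j$ consist of the first $d2^{-j}$. For $j=1,\dots,J$, call $\mathrm{Measure}(S_j,B,u^0)$ twice, obtaining $\hat w_i^j$ and $\tilde w_i^j$. Threshold $\hat w_i^j$ to get $u_i^j$, and put $x_i^j=\Phi'(u_i^j)$.

The procedure aborts if it would make a query of norm greater than 2. Otherwise it returns

$$\hat F=\bar Y-\sum_i\Psi(x^0_i)+\sum_{j=1}^JG_j,\qquad G_j=2^j\sum_{i\in S_j}Z_{ij},$$
$$Z_{ij}=\tilde w_i^j\,(x_i^j-x_i^{j-1})-\Psi(x_i^j)+\Psi(x_i^{j-1}).$$

*Number of queries.* It is $\lesssim Jn(B)+\varepsilon^{-2}$. This is $\tilde O(d^\gamma/\varepsilon^2)$ because $\gamma\le2$, and it is at most $B^3$.

*A good event.* The variances in step 3 depend on $S_j$ only through its size. Given the pilot, we may therefore regard $\hat w_i^j$ and $\tilde w_i^j$ as independent variables that are defined for all $i$ and are independent of the ordering.

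Let $\mathcal E$ be the event that every pilot estimate and every $\hat w_i^j$ is within $L$ standard deviations of its mean. There are at most $B^2$ such estimates, so $\mathbb P(\mathcal E^c)\le2B^{-8}$. Thus $\mathcal E^c$ adds at most 1 to the expected charge. On $\mathcal E$, all thresholded vectors are admissible and there is no abort.

*Charge on $\mathcal E$.* For $q\ge2$, a call with budget $B'$ has charge at most $B'$. For $q<2$, by (4) and (5), the pilot computed with budget $B'$ satisfies
$$D(\Phi'(u))\lesssim L^2\min\{1,d^2/B'\}=L^2B'/n(B').$$
Also $n(2d)=2d$ and $n(2B')\le4n(B')$. By Lemma 2, every call with budget $B'$ has charge $\lesssim L^2B'$. Steps 1 and 3 therefore have total charge $\lesssim JL^2B$.

By (4) and the Cauchy–Schwarz inequality, $D(x^0)\lesssim L^2\sqrt d\,V_0\lesssim\sqrt d\,\varepsilon$. So step 2 has charge $\lesssim\sqrt d/\varepsilon$.

*Accuracy.* Condition on the pilot and on all $\hat w_i^j$, and assume $\mathcal E$. Then
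$$\mathbb EZ_{ij}=D_i(x_i^{j-1})-D_i(x_i^j).$$
By (4) and the monotonicity of $\bar\sigma_{ij}$, both $|\mathbb EZ_{ij}|$ and $\bar\sigma_{ij}|x_i^j-x_i^{j-1}|$ are $\lesssim L^2b_{i,j-1}$. Hence $\mathbb EZ_{ij}^2\lesssim L^4b_{i,j-1}^2$. Since $S_j$ is a uniform sample without replacement,

$$\mathbb EG_j=D(x^{j-1})-D(x^j),\qquad\operatorname{Var}G_j\le2^j\sum_i\mathbb EZ_{ij}^2\lesssim L^4V_{j-1}^2 .$$

The means telescope, so $\mathbb E\hat F=F-D(x^J)$. Moreover $D(x^J)\lesssim L^2V_J$, because $2^J=d$. By Minkowski's inequality,

$$\big(\mathbb E(\hat F-F)^2\big)^{1/2}\le\frac\varepsilon{20}+CL^2(J+1)\frac{d^\gamma}B\le\frac\varepsilon{10}$$

for large $C_1$. Chebyshev's inequality completes the proof. $\square$

**Returning to the bandit.** Suppose we know $c\le1$ with $\|\theta\|_q\le c$, and put $w=\theta/c$. To answer a query $x\ne0$, play $x/\|x\|_p$ for $\lceil4/c^2\rceil$ rounds, multiply the mean reward by $\|x\|_p/c$, and add Gaussian noise to bring the variance to 1. The query $x=0$ needs no play.

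The regret of a query is at most $5g(x)/c$, where $g(x)=\|w\|_q-\langle w,x\rangle/\|x\|_p\le2$. We claim that
$$\|w\|_q\ge\tfrac14\quad\Longrightarrow\quad g(x)\lesssim\min\{1,D(x)\}.\tag{6}$$
Young's inequality gives $D(x)\ge\|x\|_p\,g(x)$, which proves (6) when $\|x\|_p\ge c_0:=4^{-q}/(2q)$. Otherwise $D(x)\ge F-\|x\|_p\ge c_0$, and (6) holds again.

It remains to find the scale. Start from $c=1$ and repeat the following.

- If $c\le\delta$, return $\hat v=0$.
- Otherwise estimate $\|w\|_q$ within $1/8$, using the median of $O(\log T)$ runs of Lemma 3 with $\varepsilon=8^{-q}/q$.
- If this estimate is at most $3/8$, halve $c$ and repeat. If not, apply Lemma 3 with $\varepsilon=\delta/(q4^{q-1}c)$ and return $\hat v=c(q\hat F_+)^{1/q}$.

With probability at least $1-\delta/10$, all the medians are accurate. In that case $\|\theta\|_q\le c$ throughout, and $\|w\|_q\ge1/4$ in the final call. Since $|z^{1/q}-y^{1/q}|\le4^{q-1}|z-y|$ for $y\ge4^{-q}$ and $z\ge0$, the output is $\delta$-accurate with probability at least $0.8$.

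The number of rounds is always $\tilde O(d^\gamma/\delta^2)$. The search has regret $\sum_c\tilde O(d^\gamma/c)=\tilde O(d^\gamma/\delta)$, using $g\le2$. By (6), the final call has expected regret $\tilde O(d^\gamma/(c\varepsilon))=\tilde O(d^\gamma/\delta)$. A failure of the medians adds at most $\delta/5$ times the number of rounds. $\square$

### A.4. Proof of Theorem 2

For $p=1$, use Propositions 1 and 2. Let $p>1$, $\mu=\langle\theta,h\rangle$ and $g=\|\theta\|_q-\mu$.

For each $\delta\in[1/T,1]$ we construct a test with the following properties, where $\Lambda_0=C\log^2(2d)$:

- it lasts $\tilde O(d^2/\delta^2)$ rounds and has expected regret $\tilde O(d/\delta)$ against $h$;
- it accepts with probability at least $3/4$ if $g\le\delta$;
- it rejects with probability at least $3/4$ if $g\ge\Lambda_0\delta$.

**From the test to the theorem.** Put $\Delta=r/(8\Lambda_0T)$. For $\delta=1,\frac12,\dots$, as long as $\delta\ge\Delta$, take a majority of $O(\log T)$ tests. Upon rejection, switch to a policy with regret $R^*=\tilde O(d\sqrt T)$. If there is no rejection, commit to $h$.

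As in A.1, the stages last at most $T/2$ rounds, and wrong majorities contribute $O(1)$. With correct majorities, $g\le2\Lambda_0\delta$ in stage $\delta$. Hence the stages have regret $\tilde O(d/\Delta)$ against $h$ and $\tilde O(d^2/\Delta)$ against the best action. A commitment costs at most $2\Lambda_0\Delta T=r/4$. A switch implies $g>\Delta$, so it costs at most $R^*-\Delta T/2\le0$ against $h$. This gives the theorem.

In the rest of the proof, all confidence statements hold simultaneously with probability at least $1-1/(20T)$, at a logarithmic cost in the sample sizes. We work on that event.

**Step 1: a separable proxy for $g$.** Let $p<\infty$. Estimate $\mu$ by $\hat\mu$ to within $\delta$. Put
$$c=\max\{\hat\mu,\delta\},\qquad\varepsilon=\delta/c,\qquad w=\theta/c,\qquad u=\Psi'(h).$$
Then $\mu\le2c$ and $|\,\|w\|_q-1|\le(g+\delta)/c$. With $D$ as in A.3,
$$D(h)=g/c+\big(\|w\|_q^q/q+1/p-\|w\|_q\big).$$
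The bracket is nonnegative, and it is $\lesssim\varepsilon$ if $g\le\delta$.

By (3), $D_i(h_i)\asymp y_i:=\phi_i(|w_i-u_i|)$, where $\phi_i(t)=t^2(|u_i|+t)^{q-2}$ is increasing. Indeed, by homogeneity it suffices to consider $u_i\in\{0,1\}$. The ratio of the two sides is then continuous and positive, with finite positive limits at $w_i=u_i$ and at $\pm\infty$.

For $p=\infty$, put $c=1$, $\varepsilon=\delta$ and $y_i=2(-\theta_ih_i)_+$, so that $g=\sum_iy_i$. In both cases,
$$g\le\delta\ \Rightarrow\ \sum_iy_i\lesssim\varepsilon,\qquad g\ge\Lambda_0\delta\ \Rightarrow\ \sum_iy_i\gtrsim\Lambda_0\varepsilon.\tag{7}$$

**Step 2: inspecting one coordinate.** For a level $\ell>0$, let $\ell'=\min\{\ell,2^{-p}\}$, or $\ell'=\min\{\ell,1\}$ if $p=\infty$. We give a procedure that flags $i$ if $y_i\ge K\ell$, and only if $y_i\ge\ell$, where $K=3^{\max(2,q)}$. It lasts $\tilde O((c\ell')^{-2})$ rounds and has regret $\tilde O(1/(c\ell'))$ against $h$.

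For $p<\infty$, it suffices to estimate $w_i$ within $t=\phi_i^{-1}(\ell')$, and to flag if $|\hat w_i-u_i|\ge2\phi_i^{-1}(\ell)$.

*Case $p\le2$.* Here $t^2\gtrsim\ell'$. Alternate between $e_i$ and $-e_i$ for $\tilde O(1/(c^2\ell'))$ rounds. The mean regret against $h$ is $\mu\le2c$ per round.

*Case $2<p<\infty$.* Put $a=\ell'/t$. The identity $(2-q)(p-1)=p-2$ gives $a^p\le\ell'$ and $a^2|h_i|^{p-2}\le\ell'$. Let $N_\pm=\|h\pm ae_i\|_p\ge1/2$ and $N=N_++N_-$. By convexity and a second-order expansion,
$$1\le N/2\le\big((N_+^p+N_-^p)/2\big)^{1/p}\le1+C\ell'.$$
Play $(h\pm ae_i)/N_\pm$ with probability $N_\pm/N$. The mean action is $2h/N$, so the regret against $h$ is $\lesssim c\ell'$ per round. The variable $\pm NY_t/(2a)$ has mean $\theta_i$ and is sub-Gaussian with scale $O(1/a)$. Thus $\tilde O((act)^{-2})=\tilde O((c\ell')^{-2})$ rounds suffice.

*Case $p=\infty$.* Alternate between $h$ and $h$ with its $i$-th sign flipped. Stop without flagging as soon as a confidence interval certifies $\theta_ih_i>0$. Otherwise continue until $y_i$ is known within $\ell'$, and flag if its estimate is at least $2\ell$. The regret against $h$ is $\tilde O(\min\{1/|\theta_i|,|\theta_i|/\ell'^2\})=\tilde O(1/\ell')$.

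**Step 3: sampling coordinates.** Let $J=\lceil\log_2d\rceil$ and $A=C_2(J+1)$. For $j=0,\dots,J$, inspect $\lceil d2^{-j}\rceil$ coordinates, drawn without replacement, at level $\ell_j=A\varepsilon2^{-j}$. Reject if any coordinate is flagged. Summing the costs of Step 2 gives the stated duration and regret.

If $g\le\delta$, then by (7) the expected number of flags is $\lesssim\sum_j2^{-j}\varepsilon/\ell_j=1/C_2$. It is at most $0.1$ for large $C_2$.

Let $g\ge\Lambda_0\delta$. Suppose that no $y_i$ reaches $K\ell_0$, and that fewer than $3\cdot2^j$ reach $K\ell_j$ for every $j\ge1$. Summing over dyadic ranges gives $\sum_iy_i\le7KA(J+1)\varepsilon$, which contradicts (7) if the constant in $\Lambda_0$ is large. So at some level $j$, the sample contains a coordinate with $y_i\ge K\ell_j$ with probability at least $1-e^{-3}$. $\square$

## Appendix B. Proofs for Section 4

### B.1. A reduction to two priors

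An *$n$-limited strategy* adaptively chooses $x_1,\dots,x_T\in B_p$ with $\sum_t\|x_t\|_p\le2n$, and observes $\langle\theta,x_t\rangle+\xi_t$. Its history $\mathcal H$ includes its internal randomness.

**Lemma 4.** *Let $1\le n\le T/2$, $\mu\in(0,1]$ and $\Delta>0$. Suppose that two priors $\mathbb P_0,\mathbb P_1$ on $\theta$ satisfy:*

*(i) $\mathbb P_0(\|\theta\|_q\le\mu)\ge0.95$ and $\mathbb P_1(\mu+\Delta\le\|\theta\|_q\le1)\ge0.95$;*

*(ii) for every $n$-limited strategy, the two laws of $\mathcal H$ are within total variation distance $0.2$;*

*(iii) for every $n$-limited strategy, $\mathbb E_0|\sum_t\langle\theta,x_t\rangle|\le\mu n/4$.*

*Then every policy on $\mathcal C_p$ with $R(\pi)\le\Delta T/10$ has regret at least $\mu n/4$ for some $(\mu,\theta)$ with $\|\theta\|_q\le\mu$.*

*Proof.* Write $A_t=(1-s_t,x_t)$. Let $\tau$ be the first time at which $s_1+\dots+s_t\ge n$, with $\tau=\infty$ if there is none. Since $\mu$ is fixed, the policy stopped at $\tau$ and padded with zero queries is an $n$-limited strategy.

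If $\|\theta\|_q\ge\mu+\Delta$, round $t$ has regret at least $(1-s_t)\Delta$. On $\{\tau=\infty\}$ the total is then at least $\Delta T/2$. By Markov's inequality and (i), $\mathbb P_1(\tau=\infty)\le0.25$. By (ii) and (i), the event $E=\{\tau\le T,\ \|\theta\|_q\le\mu\}$ has $\mathbb P_0(E)\ge1/2$.

If $\|\theta\|_q\le\mu$, round $t$ has regret $s_t\mu-\langle\theta,x_t\rangle\ge0$. So on $E$ the total regret is at least $\mu n-|\sum_{t\le\tau}\langle\theta,x_t\rangle|$. By (iii), its expectation on $E$ is at least $\mu n/2-\mu n/4$. $\square$

### B.2. Proof of Theorem 3

We apply Lemma 4 with $\Delta=10r/T$.

**The case $p\le4/3$.** Take $\mu=\Delta$ and $n=d/(50\Delta^2)\in[1,T/2]$. Let $\theta=0$ under $\mathbb P_0$. Under $\mathbb P_1$, let $\theta$ be uniform on $\{2\Delta e_i:i\le d\}$. Conditions (i) and (iii) are immediate.

Since $\|x_t\|_2^2\le\|x_t\|_p$, convexity and the chain rule bound the Kullback–Leibler divergence by
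$$\frac{2\Delta^2}d\,\mathbb E_0\sum_t\|x_t\|_2^2\le\frac{4\Delta^2n}d=0.08 .$$
Pinsker's inequality gives (ii). The regret is at least $d/(200\Delta)$, as claimed.

**The case $p>4/3$: construction.** Now $q<4$. Put $k=\lfloor d/2\rfloor$ and $\rho=k^{(1/2-1/p)_+}$. On $\mathbb R^k$ we have $\|x\|_2\le\rho\|x\|_p$, and $\rho\le k^{1/q-1/4}$.

We fix a large constant $A$, then a small constant $\eta$, and then take $d$ large enough; all three choices depend only on $p$. For a scale $\varsigma>0$ to be chosen, put

$$n=\frac{\eta k}{\varsigma^2\rho^2},\qquad\sigma=\eta\,\varsigma\,k^{-1/p},\qquad K=\lceil\log_2(10k)\rceil .$$

We use the following fact. For $1\le q<2$, the error of best uniform approximation of $|z|^q$ on $[-1,1]$ by polynomials of degree $K$ is $\asymp K^{-q}$ (Bernstein, 1938). By duality (Lepski et al., 1999), there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $K$ moments and $\int|z|^q\,d(\nu_1-\nu_0)\gtrsim K^{-q}$.

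Under $\mathbb P_b$, $b\in\{0,1\}$, the vector $\theta$ consists of two independent blocks $\theta',\theta''\in\mathbb R^k$, followed by a zero if $d$ is odd.

- The first block is $\theta'=\varsigma e^{bA/\sqrt k}\,g$ with $g\sim\mathcal N(0,I_k)$. We assume $e^{2A/\sqrt k}\le2$.
- If $p\le3$, then $\theta''=0$. If $p>3$, the variables $\theta_i''/\sigma$ are i.i.d. with law $\nu_b$.

Primes denote the corresponding blocks of any vector.

**Condition (i).** Let $S=\|\theta\|_q^q$, $\Gamma=\mathbb E_1S-\mathbb E_0S$, and
$$\varepsilon=k^{-1/2}+\mathbf 1\{p>3\}\,k^{1-q}/\log^qk .$$
Under both priors, $\mathbb ES\asymp k\varsigma^q$ and $\operatorname{Var}S\lesssim k\varsigma^{2q}$, with constants that do not depend on $A$ or $\eta$.

The first block contributes at least $qA\sqrt k\,\varsigma^q\,\mathbb E|g_1|^q$ to $\Gamma$. For $p>3$, the second block contributes $\gtrsim k\sigma^qK^{-q}=\eta^q\varsigma^qk^{2-q}K^{-q}$. Thus $\Gamma\gtrsim\varepsilon k\varsigma^q$. For large $A$, Chebyshev's inequality gives $|S-\mathbb ES|\le\Gamma/3$ with probability at least $0.95$ under each prior.

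Put $\mu=(\mathbb E_0S+\Gamma/3)^{1/q}\asymp\varsigma k^{1/q}$. For a small constant $c_1\le1/2$, we have $(\mu+c_1\varepsilon\mu)^q\le\mathbb E_0S+2\Gamma/3$. Since $\mu$ is proportional to $\varsigma$, we may choose $\varsigma$ so that $c_1\varepsilon\mu=\Delta$. Finally,
$$(\mathbb E_1S+\Gamma/3)^{1/q}\lesssim\mu\lesssim\Delta\sqrt k ,$$
so the left side is at most 1 because $r\le T/(C\sqrt d)$. This proves (i), and also $\mu\le1$.

**The posterior of the first block.** Fix $\theta''$, and let $\theta'=vg$ with $v^2\le2\varsigma^2$. Given $\mathcal H$, the vector $g$ is $\mathcal N(m,\Sigma)$, where $m=\mathbb E[g\mid\mathcal H]$ and $\Sigma=(I+v^2\sum_tx_t'x_t'^{\top})^{-1}$. We have

$$\operatorname{tr}(I-\Sigma)\le v^2\sum_t\|x'_t\|_2^2\le2v^2\rho^2n\le4\eta k,\qquad\mathbb E\|m\|_2^2=\mathbb E\operatorname{tr}(I-\Sigma)\le4\eta k.\tag{8}$$

**Condition (ii), first block.** By (8),
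$$\operatorname{Var}(\|g\|_2^2\mid\mathcal H)\ge2\operatorname{tr}\Sigma^2\ge2k-4\operatorname{tr}(I-\Sigma)\ge2k-16\eta k .$$
The unconditional variance is $2k$, so $\operatorname{Var}\mathbb E[\|g\|_2^2\mid\mathcal H]\le16\eta k$.

Let $E$ be an event determined by $\mathcal H$. Differentiating the prior density gives
$$\Big|\frac{d\,\mathbb P(E)}{d\log v}\Big|=\big|\mathbb E[\mathbf 1_E(\|g\|_2^2-k)]\big|\le4\sqrt{\eta k}.$$
The two values of $\log v$ differ by $A/\sqrt k$. Changing the law of the first block therefore changes the law of $\mathcal H$ by at most $4A\sqrt\eta\le0.1$ in total variation.

**Condition (ii), second block.** Let $p>3$, so that $2n\sigma^2=2\eta^3\le1/4$. We replace $\nu_0$ by $\nu_1$ one coordinate at a time.

Fix a coordinate $i$ of the second block, and condition on all the other coordinates. We have $V:=\sum_tx_{t,i}^2\le2n$. Append to the history an observation $\sqrt{2n-V}\,\theta_i+\mathcal N(0,1)$, which can only increase the total variation distance. The likelihood ratio of $\theta_i=\sigma z$ against $\theta_i=0$ is then
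$$\mathcal L_z=\exp(\sigma zW-n\sigma^2z^2),$$
for a statistic $W$ that does not depend on $z$.

Under $\theta_i=0$, we have $\mathbb E\mathcal L_z=1$ for every real $z$. Hence $\mathbb E\mathcal L_z\mathcal L_{z'}=\exp(2n\sigma^2zz')$, and

$$\mathbb E\Big(\int\mathcal L_z\,d(\nu_1-\nu_0)(z)\Big)^2=\sum_{j>K}\frac{(2n\sigma^2)^j}{j!}\Big(\int z^j\,d(\nu_1-\nu_0)\Big)^2\le4\cdot4^{-K}.$$

Each replacement costs at most $2^{-K}$ in total variation, and $k2^{-K}\le0.1$. This proves (ii).

**Condition (iii).** Put $X=\sum_tx_t$, so that $\|X\|_p\le2n$. By Hölder's inequality, $|\langle\theta'',X''\rangle|\le2n\eta\varsigma k^{1/q}$.

For the first block, condition on $\theta''$. Jensen's inequality gives $\mathbb Em_i^6\le15$. By the Cauchy–Schwarz inequality and (8), $\mathbb E\|m\|_4^4\le k\sqrt{60\eta}$. Since $q<4$, it follows that $\mathbb E\|m\|_q\le k^{1/q}(60\eta)^{1/8}$. Using $\Sigma\preceq I$,

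$$\mathbb E_0|\langle\theta',X'\rangle|\le\varsigma\,\mathbb E_0\big[|\langle m,X'\rangle|+\|X'\|_2\big]\le2n\varsigma k^{1/q}\big((60\eta)^{1/8}+k^{-1/4}\big).$$

As $\mu\ge\varsigma k^{1/q}\,\mathbb E|g_1|$, condition (iii) holds for small $\eta$ and large $d$.

**Conclusion.** Our choices give $\mu^2n\asymp k^{1+2/q}/\rho^2$. This equals $k^{1+2/q}$ for $p\le2$ and $k^2$ for $p\ge2$. In particular $n\ge1$ for large $d$. Since $\Delta=c_1\varepsilon\mu$, comparison with (2) gives

$$d^\gamma/\lambda\ \lesssim\ \mu n\Delta\ \lesssim\ d^\gamma .$$

The right inequality and $\Delta\le\mu$ give $n\lesssim d^\gamma/\Delta^2$, so $n\le T/2$ because $r\ge C\sqrt{d^\gamma T}$. Lemma 4 and the left inequality now give regret at least $\mu n/4\gtrsim d^\gamma T/(\lambda r)$. $\square$
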